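# Tight Bounds on Table Size and Error for Secure Sampling by Summed Lookups

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties who release a joint statistic with differential privacy need noise that neither of them knows. The protocol of Kii, Ichikawa and Miura produces such noise as the sum of $N$ oblivious lookups in one public table. Their tables are small, but the measured error is well above the optimum and grows with $N$. They left open whether this loss is necessary and which table is best.

We answer both questions asymptotically, for fixed $\varepsilon$, fixed sensitivity and small $\delta$. Suppose the $L^1$ error may exceed that of the discrete Laplace mechanism by any fixed positive amount. Then the smallest table giving $(\varepsilon,\delta)$-differential privacy has
$$\Theta\big(\delta^{-1/N}+N\log\log(1/\delta)\big)$$
entries, uniformly in $N$. The least total number of entries offered in the lookups is $\Theta(\log^2(1/\delta)/\log\log(1/\delta))$, and using different tables does not reduce it. For fixed $N\ge2$ we determine the table size $L$ within a factor $(N+2)^{1/N}$, up to rounding. At that size and with sensitivity one, the least excess error is $L^{-1/2}$ up to a factor $O(\log^2L)$.

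**Keywords:** differential privacy, secure sampling, table lookup, discrete Laplace distribution, lower bounds

## 1 Introduction

Secure computation lets two organizations evaluate a query without showing each other their records. It does not limit what the answer reveals. Differential privacy (DP) imposes such a limit by adding noise, but a party who knows the noise can subtract it. The noise should therefore be drawn inside the secure computation, cheaply and with no more error than privacy requires.

**Prior Works.** A single random lookup in a public table needs almost no secure arithmetic, but the table must have at least $1/\delta$ entries. Kii, Ichikawa and Miura [13] add $N$ independent lookups instead. Their Theorems 6.4 and 6.5 show that any table returned by their algorithm gives $(\varepsilon,\delta)$-DP and has size $O((c/\delta')^{1/N})$. Here $\delta'$ is the privacy parameter actually attained, and $c$ is a multiplicity chosen by a restart loop and not bounded in advance.

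No error bound is proved there. At $\varepsilon=1$ and $\delta=2^{-40}$, the reported $L^1$ errors are $1.42$ for $N=2$ and $1.87$ for $N=3$. The discrete Laplace mechanism has error $0.85$.

**Our Aim.** We keep the protocol and optimize the table. This is the first of the two directions for future work proposed in [13].

**Our Approach.** We round the exact $N$-th convolution root of the discrete Laplace distribution and append a few widely spread entries. Rounding creates violations of the privacy inequality, and so do the edges of the appended part. We show that other combinations of lookups with the same sum absorb almost all of these violations.

**Our Contribution.** Fix $\varepsilon$, the sensitivity $\Delta$ and a positive allowance for error above that of the discrete Laplace mechanism. For sufficiently small $\delta$ we prove the following.

- The least table size is $\Theta(\delta^{-1/N}+N\log\log(1/\delta))$ for all $N\ge1$.
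- The least total number of entries over all lookups is $\Theta(\log^2(1/\delta)/\log\log(1/\delta))$. The lower bound permits a different table for each lookup.
- For $2\le N\le \ln(1/\delta)/(11\ln\ln(1/\delta))$, explicit upper and lower bounds on the size differ by a factor of at most $(N+2)^{1/N}\le2$, apart from rounding.
- For fixed $N\ge2$, the table attaining this upper bound has excess error $O(\log^2L/\sqrt L)$, where $L$ is its size. For $\Delta=1$, an excess of $\Omega(1/\sqrt L)$ is necessary.

These results are asymptotic. We have not implemented the tables, and we claim no gain at a particular setting such as $\delta=2^{-40}$.

**Structure of This Paper.** Sections 2 and 3 give background, and Section 4 states the problem and the main theorem. Section 5 analyzes plain rounding. Section 6 constructs the tables, and Section 7 proves the lower bounds. Section 8 combines these results and applies them to the protocol. Section 9 concludes.

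## 2 Related Works

**As-in-plaintext approach.** These protocols evaluate a sampling circuit securely [2, 3, 6, 12] and can approximate the desired noise very closely. For fixed $\varepsilon$ and $\Delta$, the bitwise method of Dwork et al. [3] uses $O(\log(1/\delta)\log\log(1/\delta))$ gates. Our lower bound shows that summed lookups need asymptotically more table entries than that. Their advantage is that they use only one parallel batch of oblivious transfers, followed by local additions. Our optimality claims on size concern this class of samplers.

**Distributed sampling approach.** Each party may instead add noise of its own [15], at the price of extra error. The discrete Laplace distribution is infinitely divisible [11], and Harrison and Manurangsi [9] give divisible distributions with smaller error for large $\varepsilon$ and $\Delta>1$. Their components have infinite support, so they are not tables.

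**Random table-lookup approach.** Froelicher et al. [5] use one lookup. Franzese et al. [4] use a chain of tables and select securely among the results. Meisingseth et al. [14] evaluate a table at a securely generated non-uniform index. The last two methods approximate general distributions, but they need nonlinear secure computation besides the lookups. The closest work is [13], and we know of no later improvement of its bounds for summed lookups.

Repairing a small privacy defect with a little widely spread mass is a known idea. Balcer and Vadhan [1], for example, mix in a uniform distribution. Here the added mass is confined to a short range, has integer multiplicities, and appears in every summand. Most of our work goes into repairing the defects that it creates itself.

## 3 Preliminary

Throughout, $\varepsilon>0$ and the integer $\Delta\ge1$ are fixed. We put $p=e^{-\varepsilon/\Delta}$ and $\lambda=\ln(1/\delta)$, and assume $\lambda\ge3$. The letters $C,c$ denote positive constants that may change between occurrences. They depend only on $\varepsilon$, $\Delta$ and any parameter that a statement declares fixed.

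### 3.1 Generating Functions

We identify a summable sequence $f$ on $\mathbb Z$ with $\sum_k f(k)t^k$. Products are therefore convolutions, and inequalities are read coefficient by coefficient. We write
$$\|f\|=\sum_k|f(k)|,\qquad \langle f\rangle=\sum_k|k|\,|f(k)|,\qquad f_-=\max(-f,0).$$
If $P$ is a probability mass function (PMF), then $\langle P\rangle$ is its $L^1$ error.

A nonnegative sequence is *bell-shaped* if it is symmetric and nonincreasing in $|k|$. Products of bell-shaped sequences are bell-shaped. Indeed, each factor is a nonnegative combination of indicators of centered intervals, and the product of two such indicators is a symmetric trapezoid.

### 3.2 Differential Privacy

Let $R_s=e^\varepsilon t^{-s}-1$, so that $(R_sf)(k)=e^\varepsilon f(k+s)-f(k)$.

**Definition 3.1.** A PMF $P$ is an *$(\varepsilon,\delta)$-noise* if
$$\bar\delta(P):=\max_{|s|\le\Delta}\|(R_sP)_-\|\le\delta .$$

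Adding such noise to an integer query of sensitivity $\Delta$ gives $(\varepsilon,\delta)$-DP [13, Theorem 3.3]. The condition is also necessary if privacy is to hold for every such query. For symmetric $P$ it suffices to check $1\le s\le\Delta$.

### 3.3 The Discrete Laplace Distribution and Its Decomposition

The discrete Laplace PMF is $\Lambda(k)=\frac{1-p}{1+p}p^{|k|}$, with error $E_{\rm Lap}=2p/(1-p^2)$. For $\Delta=1$, no $(\varepsilon,0)$-noise has smaller error [8]. The convolution inverse of $\Lambda$, also used for debiasing in [10], is
$$Q=\frac{(1-pt)(1-pt^{-1})}{(1-p)^2}=1-\kappa(t-2+t^{-1}),\qquad \kappa=\frac p{(1-p)^2}.$$

**Lemma 3.2.** *Every PMF $P$ satisfies $\bar\delta(P)\le(e^\varepsilon-1)\|(QP)_-\|$.*

*Proof.* We have $R_sP=(R_s\Lambda)(QP)$. For $|s|\le\Delta$, the sequence $R_s\Lambda$ is nonnegative and sums to $e^\varepsilon-1$. ∎

For $0\le\alpha\le1$, let $g_\alpha=((1-p)/(1-pt))^\alpha$ be the negative binomial PMF. Let $\Lambda_\alpha$ be the product of $g_\alpha$ and its reflection. Then $\Lambda_{1/N}^{\,j}=\Lambda_{j/N}$ for $0\le j\le N$, and $\Lambda_1=\Lambda$. Moreover,
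$$\Lambda_\alpha(k)=\sum_{i\ge0}g_\alpha(i)g_\alpha(i+|k|),\qquad g_\alpha(i+1)=p\,\frac{i+\alpha}{i+1}\,g_\alpha(i).$$
Consequently, for $k\ge0$,
$$\Lambda_\alpha(k)-p^{-1}\Lambda_\alpha(k+1)=(1-\alpha)\sum_{i\ge0}\frac{g_\alpha(i)g_\alpha(i+k)}{i+k+1}\ge0. \tag{1}$$
At $k=0$ this quantity is at least $(1-\alpha)(1-p)^2$. By (1), $\Lambda_\alpha$ is bell-shaped (see also [9]). Since $g_\alpha(i)\le\alpha p^i$ for $i\ge1$, we also have
$$\Lambda_\alpha(k)\le\alpha p^{|k|}\qquad(k\ne0). \tag{2}$$

## 4 Problem Description

We describe a *table* by its counting function $F$, a finitely supported sequence of nonnegative integers. Its *size* is $L=\|F\|$. A uniform lookup has PMF $F/L$, and the sum of $N$ independent lookups has PMF $(F/L)^N$.

For $\eta>0$, let $L^*(N,\delta)$ be the least size of a table for which $(F/L)^N$ is an $(\varepsilon,\delta)$-noise with error at most $E_{\rm Lap}+\eta$. Define
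$$\varphi=\sum_{x=0}^\infty\max\{0,\,1-(e^\varepsilon-1)x\}.$$
Thus $\varphi\ge1$, with equality for $\varepsilon\ge\ln2$, and $\varphi\sim1/(2\varepsilon)$ as $\varepsilon\to0$.

**Theorem 4.1.** *Fix $\varepsilon$, $\Delta$ and $\eta>0$. For all sufficiently small $\delta$ the following hold.*

1. *Uniformly in $N\ge1$,*
$$L^*(N,\delta)=\Theta(\delta^{-1/N}+N\ln\lambda).$$
2. *$\min_N N\,L^*(N,\delta)=\Theta(\lambda^2/\ln\lambda)$.*
3. *If $2\le N\le\lambda/(11\ln\lambda)$, then*
$$\Big(\frac{\Delta\varphi}\delta\Big)^{1/N}\le L^*(N,\delta)\le L_0:=\Big\lceil\Big(\frac{N\Delta\varphi+2}\delta\Big)^{1/N}\Big\rceil .$$
4. *Let $\Delta=1$ and fix $N\ge2$. Among tables of size $L_0$ whose $N$-fold sum is an $(\varepsilon,\delta)$-noise, the least error lies between $E_{\rm Lap}+c/\sqrt{L_0}$ and $E_{\rm Lap}+C\ln^2L_0/\sqrt{L_0}$.*

The proof is completed in Section 8.

## 5 Rounding a Known Decomposition

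Let $d$ be a symmetric PMF and let $S,K$ be positive integers. The *core* $A=\mathrm{core}(d,S,K)$ is the table of size $S$ that vanishes outside $[-K,K]$ and has
$$A(k)=\lfloor Sd(k)\rfloor\qquad(0<|k|\le K).$$
All its remaining entries are placed at $0$. Since $A(0)\ge Sd(0)$, the core is bell-shaped whenever $d$ is. Each of our tables is a core plus a *padding* table $B$.

**Lemma 5.1.** *Let $d_1,\dots,d_N$ be symmetric PMFs with finite error. Let $B$ be a table with $S=L-\|B\|>0$. Put $A_i=\mathrm{core}(d_i,S,K)$ and $r_i=A_i-Sd_i$. Then*
$$\tfrac12\|r_i\|\le\langle r_i\rangle\le K(K+1)+S\sum_{|k|>K}|k|\,d_i(k). \tag{3}$$
*Furthermore, $P=L^{-N}\prod_i(A_i+B)$ satisfies*
$$\langle P\rangle\le\Big\langle\prod_id_i\Big\rangle+\frac1L\sum_i\big(\langle r_i\rangle+\langle B\rangle+\|B\|\langle d_i\rangle\big). \tag{4}$$

*Proof.* The coefficients of $r_i$ sum to zero, so $|r_i(0)|\le\sum_{k\ne0}|r_i(k)|\le\langle r_i\rangle$. This and the definition of the core give (3).

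For PMFs $D,d$ and a 1-Lipschitz function $\psi$,
$$\sum_k\psi(k)(D-d)(k)=\sum_k(\psi(k)-\psi(0))(D-d)(k)\le\langle D-d\rangle .$$
So replacing one summand of law $d$ by one of law $D$ raises the error of a sum by at most $\langle D-d\rangle$. Replace the summands one at a time, using $A_i+B-Ld_i=r_i+B-\|B\|d_i$. ∎

Without padding, the choice $d_i=\Lambda_{1/N}$ and $K=\lceil(\Delta/\varepsilon)\ln L\rceil$ gives excess error $O(N\ln^2L/L)$. Kii et al. found experimentally that rounding this decomposition requires huge tables. Theorem 7.3 explains why: for $\Delta=1$ and fixed $N$, an excess this small forces $\bar\delta=\Omega(1/L)$.

## 6 Our Construction of Small Tables

### 6.1 Overview of Our Method

Expand $(A+B)^N$ according to which lookups fall in the padding. The padding varies more slowly than privacy requires, except near its edges. Terms containing padding therefore satisfy the privacy inequality with slack, apart from edge contributions. We charge each edge contribution to the slack of a neighboring term.

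For few lookups, the padding is a plateau of height about $N\sqrt L$ together with two isolated entries beyond it. Two plateau lookups then outweigh one core lookup. The isolated entries reduce the number of uncharged outcomes to at most $N\Delta\varphi+2$.

For many lookups, such a plateau would add too much error. We then use small smooth blocks at geometrically increasing distances.

### 6.2 Tables for Few Lookups

**Theorem 6.1.** *There is a constant $C$ with the following property. Let $N\ge2$ and $L\ge CN^{10}$ be integers. Let $d_1,\dots,d_N$ be symmetric PMFs with $d_i(k)\le e^\varepsilon p^{|k|}$ whose product is an $(\varepsilon,0)$-noise. Then there are tables $F_1,\dots,F_N$ of size $L$, with $F_i=F_j$ whenever $d_i=d_j$, such that $P=L^{-N}\prod_iF_i$ satisfies*
$$\bar\delta(P)\le\frac{N\Delta\varphi+2}{L^N},\qquad \langle P\rangle\le\Big\langle\prod_id_i\Big\rangle+\frac{CN^4\ln^2L}{\sqrt L}.$$

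Taking every $d_i=\Lambda_{1/N}$ gives a single table with reference error $E_{\rm Lap}$.

*Proof.* **Step 1: the tables.** Define the constants
$$c_0=e^{\varepsilon/2}-1,\qquad C_0=\Delta(1+c_0)(1+1/c_0)^2,\qquad a=8C_0/c_0,$$
and the parameters
$$\gamma=\frac1{aN^2},\qquad z=\lceil(aN\sqrt L)^{1/3}\rceil,\qquad h=z^3,\qquad K=\lceil(\Delta/\varepsilon)\ln L\rceil .$$
If $L\ge a^4N^{10}$, then
$$1/z\le\gamma,\qquad L\le\gamma h^2. \tag{5}$$

Let $x_i=0$ for $i<0$, and let $x_i=\max\{x_{i-1}+1,\lfloor e^{\varepsilon/2}x_{i-1}\rfloor\}$ for $i\ge0$. This sequence grows geometrically, so the first index $\ell$ with $x_\ell\ge h$ is $O(\ln L)$. Set
$$y_i=\max\{\min(x_i,z^2),\ \min(x_{i-2\ell},h)\}.$$
Then $y_i\le z^2$ for $i<2\ell$, $y_i\ge z^2$ for $i\ge\ell$, and $y_i=h$ for $i\ge3\ell$. Also,
$$y_{i-1}\le y_i\le\max\{y_{i-1}+1,\ e^{\varepsilon/2}y_{i-1}\}, \tag{6}$$
because this property is preserved by shifting, by capping at a constant, and by taking maxima.

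Put $u=NK+3\ell\Delta$ and
$$V(k)=y_{\lfloor(10u-|k|)/\Delta\rfloor},\qquad B=V+t^{12u}+t^{-12u}.$$
The sequence $V$ is bell-shaped, vanishes outside $[-10u,10u]$, and equals $h$ on $[-9u,9u]$. Let $V^\circ$ be its restriction to $[-9u,9u]$.

We have $\|B\|=O(uh)=O(N^2\sqrt L\ln L)$, which is less than $L$ when the constant in the hypothesis is large. Take $F_i=A_i+B$ as in Lemma 5.1. By (3), $\langle r_i\rangle=O(\ln^2L)$. Since $\langle B\rangle=O(u^2h)$, inequality (4) gives the stated error bound.

**Step 2: the edge of the plateau.** Fix $1\le s\le\Delta$. Call $k$ *steep* if $V(k)>e^{\varepsilon/2}V(k+s)$.

A steep $k$ is nonnegative, and $(V(k),V(k+s))=(y_i,y_{i-1})$ for $i=\lfloor(10u-k)/\Delta\rfloor$. By (6), this pair equals $(x+1,x)$ for an integer $0\le x<1/c_0$. Each $x$ arises from at most one $i$, and hence from at most $\Delta$ points $k$. Since $h>1+1/c_0$, all steep points lie in $(9u,10u]$.

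At a steep point, $(R_sV)(k)=(e^\varepsilon-1)x-1$. At every other point, $(R_sV)(k)\ge c_0V(k)$. Let $W$ equal $(1+c_0)V$ at steep points and zero elsewhere. Then $\|W\|\le C_0$, and
$$R_sV\ge c_0V-W,\qquad R_sV\ge c_0V^\circ-(R_sV)_-,\qquad \|(R_sV)_-\|\le\Delta\varphi. \tag{7}$$

**Step 3: covering a pair of lookups.** We have $V^2\ge h^2$ on $[-18u,18u]$. By (5),
$$t^xA_i\le\gamma V^2\quad\text{and}\quad t^x\le\gamma V^2\qquad(|x|\le12u). \tag{8}$$
We also claim that
$$t^xV\le\gamma\,(V^2+t^{12u}V^\circ)\qquad(9u\le x\le10u). \tag{9}$$
The left side is at most $h$ and is supported in $[-u,20u]$. There are three cases for a point $k$ in that interval.

- If $k\le18u$, then $V^2(k)\ge h^2\ge h/\gamma$.
- If $k>18u$ and $V(k-x)\le z^2$, then $V(k-x)\le\gamma h=\gamma V^\circ(k-12u)$.
- If $k>18u$ and $V(k-x)>z^2$, then $k-x\le10u-2\ell\Delta$, so $k\le2(10u-\ell\Delta)$. Hence $V^2(k)\ge V(\lfloor k/2\rfloor)V(\lceil k/2\rceil)\ge z^4\ge h/\gamma$.

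This proves (9).

**Step 4: charging.** Expand $\prod_iF_i=\sum_\omega G_\omega$. Here the *word* $\omega$ chooses at each position $i$ one of the letters $A_i$, $V$, $t^{12u}$, $t^{-12u}$, and $G_\omega$ is the product of its letters. We abbreviate the last two letters to $+$ and $-$.

A word is *special* if it has one letter $V$ and all its other letters are $+$. For a special word, let $G^\circ_\omega=t^{12u(N-1)}V^\circ$. For any other word containing $V$, let $G^\circ_\omega=G_\omega$. For a word without $V$, let $G^\circ_\omega=0$. Write $\omega'\sim\omega$ if the two words differ in at most two positions.

We claim that every word other than the special words, the all-$+$ word and the all-$-$ word satisfies
$$R_sG_\omega\ge c_0G^\circ_\omega-C_0\gamma\sum_{\omega'\sim\omega}G^\circ_{\omega'}. \tag{10}$$

*Case 1: all letters are cores.* We have $R_s\prod_id_i\ge0$, and telescoping gives
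$$\Big\|\prod_iA_i-S^N\prod_id_i\Big\|\le S^{N-1}\sum_i\|r_i\|.$$
For large $L$, $(1+e^\varepsilon)\|r_i\|\le z^2\le\gamma h$. Thus every coefficient of $R_sG_\omega$ is at least $-\gamma NhS^{N-1}$, and these coefficients vanish outside $[-u,u]$. On $[-u,u]$, each of the $N$ sequences $V\prod_{j\ne i}A_j$ equals $hS^{N-1}$. Their words are not special, since $N\ge2$. This gives (10).

*Case 2: any other word without $V$.* The word contains a core and a sign, or two opposite signs. Replace this pair by $V,V$ to obtain $\omega'$. By (8), $R_sG_\omega\ge-G_\omega\ge-\gamma G^\circ_{\omega'}$.

*Case 3: the word contains $V$.* Apply $R_sV\ge c_0V-W$ to one such letter. Since the word is not special, some other letter is $A_j$, $-$ or $V$. By (8) and (9),
$$WA_j\le C_0\gamma V^2,\qquad Wt^{-12u}\le C_0\gamma V^2,\qquad WV\le C_0\gamma(V^2+t^{12u}V^\circ).$$
Multiplying by the remaining $N-2$ letters gives (10).

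For the $N$ special words, use the second inequality of (7). For the two constant-sign words, use $R_sG_\omega\ge-G_\omega$. Each word is related by $\sim$ to at most $8N^2$ words, and $8N^2C_0\gamma=c_0$. Summing over all words yields
$$R_s\prod_iF_i\ \ge\ -t^{12uN}-t^{-12uN}-Nt^{12u(N-1)}(R_sV)_- .$$
By (7), the right side has norm at most $2+N\Delta\varphi$. Since $P$ is symmetric, the theorem follows. ∎

For $\Delta>1$, the $(\varepsilon,0)$-noise of least error is a discrete staircase distribution [7]. It is symmetric and satisfies $d(k+\Delta)=e^{-\varepsilon}d(k)$ for $k\ge0$, so it meets the tail hypothesis of Theorem 6.1. Take it as $d_1$, and let the other $d_i$ be the point mass at zero. Then two distinct tables approach this optimum as well, with the same bounds.

### 6.3 Tables for Any Number of Lookups

Fix an integer $n\ge10$ and put $b=\lceil2\kappa\rceil$. For an integer $K\ge bn$, we now write
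$$U=\sum_{|k|\le K}t^k,\qquad V=U^n,\qquad \rho=4^{-8}\Big(\frac K{(b+1)n}\Big)^{n-1}.$$
The sequence $V$ is bell-shaped and $V((n-2)K)=\binom{2K+n-1}{n-1}$. Therefore
$$V(k)\ge cK^{n-1}\qquad(|k|\le(n-2)K). \tag{11}$$

The next lemma says that $V^M$ has slack away from its edges, and that its edges are much lighter than its interior.

**Lemma 6.2.** *For each $M\ge1$ there is a sequence $W_M\ge0$, with reflection $\check W_M$, such that:*

1. *$QV^M\ge\frac12V^M-\kappa(W_M+\check W_M)$;*
2. *$\|W_M\|\le2^{(b+1)nM}$;*
3. *$W_M\le\rho^{-z}\,t^yV^M$ for all integers $z,y$ with $1\le z\le M$ and $zK<y\le8zK$.*

*Proof.* See Appendix A. ∎

**Theorem 6.3.** *Fix $n\ge10$. There is a constant $C$ such that, for every $N\ge1$, every $\delta\le e^{-3}$ and every integer $L\ge C(\delta^{-1/N}+N\ln\lambda)$, some table $F$ of size $L$ makes $P=(F/L)^N$ an $(\varepsilon,\delta)$-noise with*
$$\langle P\rangle\le E_{\rm Lap}+C\Big(\frac{N\ln\lambda}L\Big)^{\frac12-\frac1{n-1}}.$$

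*Proof.* **Step 1: the table.** Let $M_*=\min(N,\lceil\lambda\rceil)$. Let $H$ be the largest power of two not exceeding $1+\log_2M_*$. Then
$$H\le M_*,\qquad M_*+1\le4^H,\qquad H=O(\ln\lambda).$$
Put $K=\lfloor(L/(NH))^{1/(2n-2)}\rfloor$. The hypothesis on $L$ lets us assume that $K$ exceeds any prescribed constant, and
$$NHK^{2n-2}\le L\le NH(2K)^{2n-2}. \tag{12}$$
Define
$$Y=\sum_{z\in\{1,2,4,\dots,H\}}\lceil H/z^2\rceil\,(t^{4zK}+t^{-4zK}),\qquad B=YV .$$
Since $\sum_zz\lceil H/z^2\rceil\le4H$, we have $\|Y\|\le8H$, $\|B\|\le CHK^n$ and $\langle B\rangle\le CHK^{n+1}$. In particular,
$$\mu:=N\|B\|/L\le CK^{2-n}\le1/e .$$

Let $d=\Lambda_{1/N}$, $S=L-\|B\|$, $A=\mathrm{core}(d,S,K)$, $r=A-Sd$ and $F=A+B$. By (2), (3) and (12),
$$\|r\|+\langle r\rangle\le C\big(K^2+(L/N)Kp^K\big)\le CHK^2. \tag{13}$$
By (4), the excess error is at most $CNHK^{n+1}/L\le CK^{3-n}$. This gives the claimed error bound.

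For privacy, write
$$F^N=\sum_{M=0}^NG_M,\qquad G_M=\binom NMA^{N-M}Y^MV^M .$$
For $M\ge1$, Lemma 6.2(1) gives
$$QG_M\ge\tfrac12G_M-\kappa(X_M+\check X_M),\qquad X_M:=\binom NMA^{N-M}Y^MW_M. \tag{14}$$
We next bound $QG_0$ and the terms $X_M$. The bounds on their reflections $\check X_M$ follow by symmetry.

**Step 2: no lookup falls in the padding.** We use the classical device of differentiating a power of a series. Let $\partial=t\frac{\mathrm d}{\mathrm dt}$, so that $(\partial f)(k)=kf(k)$. Define the linear operator $\mathcal Lf=f\,\partial Q/N+Q\,\partial f$. For exponentially decaying $f$, the product rule gives
$$\partial(Qf^N)=Nf^{N-1}\mathcal Lf. \tag{15}$$
Because $Qd^N=1$, the sequence $d$ is invertible, and (15) gives $\mathcal Ld=0$. Hence $\mathcal LA=\mathcal Lr$.

The sequence $\mathcal LA$ is supported in $[-K-1,K+1]$, and (13) bounds its coefficients by $CHK^2$ in absolute value. On that interval, (11) gives $B\ge Ht^{4K}V\ge cHK^{n-1}$. Thus $|\mathcal LA|\le(C/K)B$.

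By (15), $|(QA^N)(k)|\le(C/K)G_1(k)$ for $k\ne0$. Also $(QA^N)(0)\ge0$, because $A^N$ is bell-shaped. Therefore
$$QG_0\ge-(C/K)\,G_1. \tag{16}$$

**Step 3: $1\le M\le M_*$ and $M<N$.** Let $z$ be the largest power of two not exceeding $\min(M,H)$. Then $M+1\le4^z$, since either $M<2z$ or $z=H$.

For $|x|,|x'|\le K$, Lemma 6.2(3) with $y=4zK+x'-x$ gives
$$t^xW_M\le\rho^{-z}t^{4zK+x'}V^M.$$
Multiply by $A(x)$, sum over $x$, and average over $x'$. This gives
$$AW_M\le\frac{L\rho^{-z}}{2K+1}\,t^{4zK}UV^M .$$
By (11), $B\ge c(H/z^2)K^{n-1}t^{4zK}U$. With (12), we obtain
$$AW_M\le CNK^{n-2}z^2\rho^{-z}\,BV^M .$$
Finally, $\binom NM/\binom N{M+1}=\frac{M+1}{N-M}\le\frac{(M+1)^2}N$ and $z^2(M+1)^2\le64^z$. Since $\rho=cK^{n-1}\ge64$,
$$X_M\le CK^{n-2}(64/\rho)^zG_{M+1}\le(C/K)\,G_{M+1}. \tag{17}$$

**Step 4: $M=N=M_*$.** The top monomial of $Y$ is $T=t^{4HK}$, with coefficient $1$. Every monomial $t^x$ of $Y-T$ has $2HK\le4HK-x\le8HK$. Lemma 6.2(3) with $z=H$ therefore gives
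$$(Y-T)W_N\le8H\rho^{-H}TV^N\le8H\rho^{-H}YV^N.$$
Also $Y^N\le T^N+NY^{N-1}(Y-T)$, and $HN\le8^H$. Hence
$$X_N\le T^NW_N+8HN\rho^{-H}G_N\le T^NW_N+(C/K)\,G_N. \tag{18}$$

**Step 5: summation.** Add (14) for $1\le M\le M_*$ and apply (16)–(18). Each of $G_1,\dots,G_{M_*}$ is charged $O(1/K)$ times itself. For large $K$, its slack $\frac12G_M$ absorbs this charge.

If $M_*=N$, only $T^NW_N$ and its reflection remain. Thus
$$\|(QP)_-\|\le2\kappa\,\big(2^{(b+1)n}/L\big)^N .$$

If $M_*<N$, then $M_*=\lceil\lambda\rceil$, and only terms with $M>M_*$ remain. The quantity $L^{-N}\sum_{M>M_*}\|G_M\|$ is the probability that more than $M_*$ lookups fall in the padding. It is at most $\mu^{M_*+1}\le\mu\delta$. Thus $\|(QP)_-\|\le C\mu\delta$.

In both cases, a large enough constant in the hypothesis on $L$ gives $\|(QP)_-\|\le\delta/(e^\varepsilon-1)$. Lemma 3.2 completes the proof. ∎

## 7 Lower Bounds

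In this section the tables are arbitrary. They need not be symmetric or unimodal.

### 7.1 Table Size

**Theorem 7.1.** *Fix $E_0>0$ and let $\delta$ be sufficiently small. Let $Z=Z_1+\dots+Z_N$ be a sum of independent uniform lookups in tables of sizes $L_1,\dots,L_N$. Suppose its PMF $P$ is an $(\varepsilon,\delta)$-noise with $\langle P\rangle\le E_0$. Then:*

- *(a) $\prod_iL_i\ge\Delta\varphi/\delta$;*
- *(b) $\sum_iL_i\ge c\lambda^2/\ln\lambda$;*
- *(c) if all lookups use the same table, its size is at least $cN\ln\lambda$.*

*Proof.* We start with two consequences of the error bound. First, by Markov's inequality, some $k_0$ with $|k_0|\le2E_0$ has $P(k_0)\ge1/(8E_0+2)$.

Second, let $w_i$ be the largest entry of table $i$ minus its smallest entry. Let $Y_i=Z_i-Z_i'$, where the $Z_i'$ are independent copies, and put $\sigma=\sum_i\mathbb E|Y_i|$. Conditioning on the two extreme values of $Z_i$ shows that $\mathbb E|Y_i|\ge w_i/L_i$.

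Let $\xi_i$ count the indices $j\ne i$ with $Y_j\ne0$. It is independent of $Y_i$ and has mean at most $\sigma$. Khintchine's inequality states that $\mathbb E|\sum\pm a_i|\ge(\sum a_i^2/2)^{1/2}$ for independent uniform signs [16]. The $Y_i$ are symmetric, so this inequality, Cauchy–Schwarz and Jensen's inequality give
$$2\sqrt2E_0\ge\mathbb E\Big(\sum_iY_i^2\Big)^{1/2}\ge\sum_i\mathbb E\frac{|Y_i|}{\sqrt{1+\xi_i}}\ge\frac\sigma{\sqrt{1+\sigma}} .$$
Consequently,
$$\sum_i w_i/L_i\le\sigma\le C. \tag{19}$$

**(a)** Let $G=(\prod_iL_i)P$, which is integer-valued. The largest value of $Z$ has probability at most $\delta$, so $\prod_iL_i\ge1/\delta$. For $0\le s<\Delta$ we have $P(k_0+s)\ge e^{-\varepsilon}(P(k_0)-\delta)$. Hence, for small $\delta$, the sequence $G$ exceeds $1/(e^\varepsilon-1)$ somewhere in every residue class modulo $\Delta$.

Fix a class. Assign each integer $0\le x<1/(e^\varepsilon-1)$ to the largest $k$ in the class with $G(k)>x$. The integers assigned to $k$ satisfy $G(k+\Delta)\le x<G(k)$. If there are any, their terms $1-(e^\varepsilon-1)x$ sum to at most
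$$G(k)-G(k+\Delta)-(e^\varepsilon-1)G(k+\Delta)=-(R_\Delta G)(k).$$
So each class contributes at least $\varphi$ to $\|(R_\Delta G)_-\|$, which is at most $\delta\prod_iL_i$.

**(b)** Let $\tau$ be the largest value of $Z$. We have
$$P(k)\le e^\varepsilon P(k+1)+(R_1P)_-(k),\qquad \|(R_1P)_-\|\le\delta. \tag{20}$$
Iterating gives $P(\tau-i)\le e^{\varepsilon i}\delta$. Therefore $\Pr[Z\ge\tau-j]\le e^{(\varepsilon+1)j}\delta$ for all integers $j\ge0$.

Let $J=\{i:\ln L_i\le(\varepsilon+1)w_i\}$ and $j=\sum_{i\notin J}w_i$. If every lookup indexed by $J$ returns its maximum, then $Z\ge\tau-j$. Hence $\prod_{i\in J}L_i^{-1}\le e^{(\varepsilon+1)j}\delta$. Taking logarithms gives
$$\lambda\le\sum_i\min\{\ln L_i,(\varepsilon+1)w_i\}\le\sum_i\sqrt{(\varepsilon+1)w_i\ln L_i}.$$
By Cauchy–Schwarz and (19), $\lambda^2\le C\sum_iL_i\ln L_i$. If some $L_i$ exceeds $\lambda^2$, then (b) is immediate. Otherwise $\ln L_i\le2\ln\lambda$ for all $i$, and (b) follows.

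**(c)** Let $w$ be the common value of the $w_i$, and put $j=\lfloor\lambda/(2\varepsilon)\rfloor$. By (20),
$$P(k_0+j)\ge e^{-\varepsilon j}P(k_0)-\delta\ge c\sqrt\delta .$$
Both $k_0$ and $\mathbb EZ$ are bounded, so Jensen's inequality gives
$$c\,\delta^{-1/2}\le\mathbb Ee^{2\varepsilon(Z-\mathbb EZ)}\le\prod_i\mathbb Ee^{2\varepsilon Y_i}\le\prod_i\big(1+e^{2\varepsilon w}\Pr[Y_i\ne0]\big)\le\exp(\sigma e^{2\varepsilon w}).$$
Since $\sigma\le C$, we obtain $w\ge c\ln\lambda$. By (19), the table size is at least $cNw$. ∎

Parts (a) and (b) also cover integer linear combinations of lookups, since the coefficients can be absorbed into the tables.

### 7.2 $L^1$ Error

We first prove a stable form of the optimality of the discrete Laplace distribution [8].

**Lemma 7.2.** *If $\Delta=1$, every $(\varepsilon,\delta)$-noise $P$ satisfies*
$$\langle P\rangle-E_{\rm Lap}\ge c\|P-\Lambda\|-C\delta\lambda .$$

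*Proof.* For $j\ge1$, let $\Gamma_j(k)=(1-p)p^{k-j}$ for $k\ge j$ and zero otherwise. Let $\Gamma_{-j}$ be its reflection. Put
$$\alpha_{\pm j}=\frac{P(\pm j)-pP(\pm(j-1))}{1-p}.$$
Telescoping shows that $P-\sum_{j\ne0}\alpha_j\Gamma_j$ is a multiple of $\Lambda$. Comparing total masses gives
$$P-\Lambda=\sum_{j\ne0}\alpha_j(\Gamma_j-\Lambda).$$
Let $\alpha^+$ and $\alpha^-$ be the sums of the positive and negative parts of the $\alpha_j$. Privacy gives $\alpha^-\le C\delta$.

Let $\psi(k)=\min(|k|,T)$, where $T=\lceil\lambda/\varepsilon\rceil$. The mean of $\psi$ under $\Gamma_j$ is at least $1$ and is nondecreasing in $|j|$. Moreover,
$$\Lambda=\Lambda(0)\,t^0+(1-\Lambda(0))(\Gamma_1+\Gamma_{-1})/2 .$$
It follows that $\sum_k\psi(k)(\Gamma_j-\Lambda)(k)$ lies in $[\Lambda(0),T]$. Therefore
$$\Lambda(0)\alpha^+-T\alpha^-\le\sum_k\psi(k)(P-\Lambda)(k)\le\langle P\rangle-E_{\rm Lap}+Cp^T .$$
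The lemma follows from $p^T\le\delta$ and $\|P-\Lambda\|\le2(\alpha^++\alpha^-)$. ∎

**Theorem 7.3.** *Let $\Delta=1$. There is a constant $c>0$ with the following property. If $F$ is a table of size $L\le c/\delta$ and $P=(F/L)^N$ is an $(\varepsilon,\delta)$-noise for some $N$, then*
$$\langle P\rangle\ge E_{\rm Lap}+c/\sqrt L .$$

*Proof.* Let $\zeta=\|P-\Lambda\|$. We show that $\zeta=\Omega(L^{-1/2})$ whenever $L\delta\le(1-p)^2/2$. Lemma 7.2 then gives the theorem once $L\delta$ is small enough, because $\delta\lambda\le\sqrt\delta$.

We may assume $\zeta\le1/(2\|Q\|)$. Put $f=Q(P-\Lambda)$, so that $P=\Lambda(1+f)$ and $\|f\|\le\|Q\|\zeta\le1/2$. Let
$$D=F/L,\qquad d=\Lambda_{1/N},\qquad X=\sum_{j\ge0}\binom{1/N}jf^j .$$
On the unit circle, $D$ and $dX$ are continuous $N$-th roots of the same nowhere vanishing function $P$. Both equal $1$ at $t=1$. Hence $D=dX$.

Since $|\binom{1/N}j|\le1/N$ for $j\ge1$, we obtain
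$$Nd^{N-1}D=N\Lambda X=(N-1)\Lambda+P+g,\qquad\|g\|\le C\zeta^2. \tag{21}$$

Let $w$ be the largest entry of the table. We have $w\ge0$, since otherwise $\zeta\ge1$. Thus $(R_1\Lambda)(w)=0$.

Apply (1) with $\alpha=1-1/N$. It shows that $R_1d^{N-1}$ is nonpositive at all $k\ge0$, and is at most $-(1-p)^2/N$ at $0$. The sequence $D$ vanishes beyond $w$ and has $D(w)\ge1/L$. Therefore
$$(R_1Nd^{N-1}D)(w)\le-(1-p)^2/L .$$
Now multiply (21) by $R_1$ and read the coefficient at $w$:
$$-\delta\le(R_1P)(w)\le-(1-p)^2/L+C\zeta^2 .$$
This gives $\zeta=\Omega(L^{-1/2})$. ∎

## 8 Cost of the Secure Sampling Protocol

*Proof of Theorem 4.1.* Apply Theorem 7.1 with $E_0=E_{\rm Lap}+\eta$.

*Part 1.* The lower bound follows from Theorem 7.1(a) and (c). For the upper bound, use Theorem 6.3 with $n=10$ and $L=\lceil C(\delta^{-1/N}+N\ln\lambda)\rceil$. A large enough $C$ makes the excess error at most $\eta$.

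*Part 2.* The lower bound is Theorem 7.1(b). For $N=\lceil\lambda/\ln\lambda\rceil$ we have $\delta^{-1/N}\le\lambda$, so part 1 gives $L^*=O(\lambda)$.

*Part 3.* The lower bound is Theorem 7.1(a). In the stated range, $L_0\ge\lambda^{11}\ge CN^{10}$ for small $\delta$. Theorem 6.1 with $d_i=\Lambda_{1/N}$ gives one table of size $L_0$ with $\bar\delta\le\delta$. Its excess error is $O(L_0^{-1/10}\ln^2L_0)$, which is at most $\eta$ for small $\delta$.

*Part 4.* The upper bound is Theorem 6.1. Since $N\ge2$, we have $L_0\delta\to0$, so Theorem 7.3 gives the lower bound. ∎

In each lookup of the protocol of [13], one party permutes and masks the table, and the other retrieves a random position by oblivious transfer (OT). The parties then add their shares locally and open the noisy answer. Theorem 7.1 of [13] states that this securely realizes the additive mechanism against a semi-honest adversary, given ideal OT and ideal evaluation of the query into additive shares. It places no condition on the table. Choosing the modulus large enough to prevent wrap-around gives the following.

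**Corollary 8.1.** *Fix $\varepsilon$, $\Delta$ and $\eta>0$, and let $\delta$ be sufficiently small. In the model just described, two parties can release an integer query of sensitivity $\Delta$ with $(\varepsilon,\delta)$-DP and $L^1$ error at most $E_{\rm Lap}+\eta$. The noise is sampled by $\lceil\lambda/\ln\lambda\rceil$ parallel 1-out-of-$O(\lambda)$ OTs and local additions. Every sampler that sums independent uniform lookups and meets these guarantees offers $\Omega(\lambda^2/\ln\lambda)$ entries in total.*

## 9 Conclusion

Summed lookups in a small table can approach the accuracy of the discrete Laplace mechanism. For fixed $\varepsilon$, sensitivity and error allowance, and for small $\delta$, we determined the order of the least table size for every number of lookups. For sensitivity one and a fixed number $N\ge2$ of lookups, the error forced by a table of essentially minimal size $L$ exceeds the Laplace error by $L^{-1/2}$, up to logarithmic factors.

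Three questions remain. The exact leading constant of the size is open for fixed $N\ge2$. The best dependence on $\eta$ and $\Delta/\varepsilon$ is open for large $N$. Finally, our padding was chosen to keep the proofs short, and it would need numerical tuning before practical use.

## A Proof of Lemma 6.2

Put $m=nM$, so that $V^M=U^m$. Let $\nu_m(j)=U^m(mK-j)$. This counts the vectors $x\in\{0,\dots,2K\}^m$ with sum $j$.

Consider raising one coordinate $x_i<2K$ by one, with weight $x_i+1$. Each vector of sum $j+1$ is reached with total weight $j+1$. Hence, for $j\ge0$,
$$(j+1)\nu_m(j+1)=(j+m)\nu_m(j)-m(2K+1)\,\nu_{m-1}(j-2K). \tag{22}$$

Suppose $j\le(m-1)K$. Since $U^{m-1}$ is bell-shaped, $\nu_{m-1}(j-v)$ is nonincreasing in $v\ge0$. Summing the first coordinate over all vectors of sum $j$ gives
$$\frac jm\,\nu_m(j)=\sum_{v=0}^{2K}v\,\nu_{m-1}(j-v)\ge K(2K+1)\,\nu_{m-1}(j-2K).$$
Substituting into (22),
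$$\frac{\nu_m(j+1)}{\nu_m(j)}\ge\Big(1-\frac1K\Big)\frac{j+m}{j+1}\qquad(0\le j\le(m-1)K). \tag{23}$$

Define $W_M(mK+1-j)=\nu_m(j)$ for $0\le j<bm$, and let $W_M$ vanish elsewhere.

**Part 1.** At $k=0$ we have $(QU^m)(0)\ge U^m(0)$. For $k>mK+1$, both sides of the claimed inequality vanish. For $1\le k\le mK+1$, put $j=mK-k$. Since $U^m(k+1)\le U^m(k)$,
$$(QU^m)(k)\ge\nu_m(j)-\kappa\big(\nu_m(j+1)-\nu_m(j)\big).$$
If $j+1\ge bm$, then (22) bounds the difference by $\nu_m(j)/b$, so the right side is at least $\nu_m(j)/2$. Otherwise the right side is at least $\nu_m(j)-\kappa W_M(k)$. Negative $k$ follow by symmetry.

**Part 2.** There are at most $\binom{bm+m}m\le2^{(b+1)m}$ nonnegative integer vectors of length $m$ with sum below $bm$.

**Part 3.** Put $q=y-1$, so that $zK\le q<8zK$. We must show that $\nu_m(j+q)\ge\rho^z\nu_m(j)$ for $0\le j<bm$. Since $K\ge bn$, $z\le M$ and $n\ge10$,
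$$j+q\le9MK\le(m-1)K .$$
We may therefore apply (23) $q$ times:
$$\frac{\nu_m(j+q)}{\nu_m(j)}\ge\Big(1-\frac1K\Big)^q\prod_{l=1}^{m-1}\frac{j+q+l}{j+l}\ge4^{-8z}\Big(1+\frac{zK}{(b+1)nM}\Big)^{(n-1)M}.$$
Here we used $(1-1/K)^K\ge1/4$, $j+l\le(b+1)m$ and $m-1\ge(n-1)M$.

Bernoulli's inequality gives $(1+z\theta/M)^M\ge(1+\theta)^z$ for $\theta\ge0$ and $z\le M$. With $\theta=K/((b+1)n)$, the last displayed expression is at least $\rho^z$. ∎
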